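# A Random Dictatorship Theorem for Pareto Regret in Adversarial Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial bandit with $K$ arms, $D$ objectives and $T$ rounds, Pareto regret is bounded by the regret on any one coordinate. That regret can be kept to order $\psi(L_d)=K+\sqrt{KL_d}$ when the best arm on coordinate $d$ has loss $L_d$. Guan and Xu showed that one unidentified coordinate of small loss does not help. We study the whole profile $(L_1,\dots,L_D)$, for $K\ge8$ and every $D$.

Against adaptive adversaries we prove a random dictatorship theorem. Suppose a policy has small regret when all coordinates have zero loss. Then there is a single distribution $\pi$ such that its worst-case regret is $\Omega(\sum_d\pi_d\psi(L_d))$ on all profiles at once. Drawing one coordinate from $\pi$ before play matches this up to a factor $\log K$. Up to the same factor, the minimax regret of an unordered profile is the average of the $\psi(L_d)$.

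Against oblivious adversaries we determine the minimax regret of every profile up to a factor depending only on $D$. The hardest coordinate governs it, and it can be of order $\sqrt{KT}$ although $D-1$ coordinates have zero loss. Finally, the two models separate. For fixed $K$, polylogarithmic $D$ and one hard coordinate, a search algorithm has bounded regret against oblivious adversaries, while adaptive adversaries force $T^{1/2-o(1)}$.

## 1 Introduction

In a multi-armed bandit, a learner repeatedly selects an arm and observes only that arm's outcome (Auer et al., 2002). In a multi-objective bandit, the outcome is a vector with one coordinate per objective (Drugan and Nowé, 2013). Pareto regret is the largest margin by which one arm beats the learner on all coordinates together. Doing well on one coordinate therefore suffices, and one would like the learner to use whichever coordinate is easiest.

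With stochastic rewards this is possible: Guan and Xu (2026a) obtain regret governed by the coordinate with the largest gap. With adversarial rewards, Xu and Klabjan (2023) fix a coordinate before play. Guan and Xu (2026b) ask whether a learner can profit from a coordinate on which some arm has small loss. They prove that when the smallest coordinate loss is $L_0$, the minimax regret has order $\min\{T-L_0,\sqrt{K(T-L_0)}\}$, and a fixed coordinate attains it.

That result constrains one coordinate and lets all the others be hard. It leaves room for large gains when half of the coordinates are easy, or all but one. A learner might follow a majority, average the coordinates, or abandon a coordinate once it turns out to be hard. This leads to our question.

> *Which guarantees, as functions of all the coordinate losses, can a learner achieve? Can it ever do better than picking a coordinate blindly?*

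Call a policy a *random dictatorship* if it draws a coordinate before play and ignores the others. We give three answers.

First, against adaptive adversaries, random dictatorships are essentially all there is. Every policy with small regret on zero-loss instances is matched, on all profiles simultaneously, by one random dictatorship (Theorems 3 and 9). The lower bound has an absolute constant, and the upper bound loses at most $\log K$. The statement resembles Gibbard's (1977) theorem on voting rules, with coordinates in the role of voters.

Second, in the oblivious model of Guan and Xu, we find the minimax rate of every profile for each fixed $D$ (Theorem 11). One hard coordinate cancels the benefit of all the easy ones. This remains true if the easy coordinates are constant apart from $2D$ changes (Corollary 7).

Third, searching for a coordinate does help against an oblivious adversary when there are very many coordinates. It can reduce the regret to $O(K^2)$ where the adaptive minimax regret is nearly $\sqrt T$ (Theorem 10).

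## 2 Problem Formulation

### 2.1 Setting and notation

Throughout, $K\ge8$ and $D\ge2$. In round $t\in[T]$, arm $i$ has loss $\ell^{i,t}\in[0,1]^D$, and reward is one minus loss. The learner selects $a_t$ and observes $\ell^{a_t,t}$. An *oblivious* adversary fixes all losses before play. An *adaptive* adversary may randomize and may use $a_1,\dots,a_{t-1}$ to choose the losses of round $t$.

Let $Z_d$ and $C_{i,d}$ be the cumulative losses of the learner and of arm $i$ on coordinate $d$. We call $Z_d-C_{i,d}$ the *lead* of arm $i$ on $d$, and we also use these terms at intermediate times. The indicator vector of $S\subseteq[D]$ is $\mathbf 1_S$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.2 Regret

We use the Pareto regret of Guan and Xu (2026b),
$$R_T=\Big[\max_i\min_d\,(Z_d-C_{i,d})\Big]_+ .$$
The loss of coordinate $d$ is $L_d=\min_iC_{i,d}$. For every $d$, the definition gives
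$$R_T\le[Z_d-L_d]_+\le\min\{Z_d,\;T-L_d\}.\tag{1}$$

### 2.3 Mathematical form of the main question

A *profile* is a vector $\lambda\in[0,T]^D$. For a policy $\mathcal A$, let $\mathcal R_{\mathcal A}(\lambda)$ be the supremum of $\mathbb E R_T$ over adaptive adversaries that always keep $L_d\le\lambda_d$ for every $d$. We ask which functions $\mathcal R_{\mathcal A}$ are achievable.

We also consider a learner who knows the entries of $\lambda$ but not their order. With $\sigma$ ranging over permutations, define
$$\mathcal V^{\rm ad}(\lambda)=\inf_{\mathcal A}\max_\sigma\mathcal R_{\mathcal A}(\lambda_\sigma),\qquad \mathcal V^{\rm ob}(\lambda)=\inf_{\mathcal A}\sup_{\ell}\mathbb E R_T .$$
The last supremum is over fixed sequences for which $(L_1,\dots,L_D)$ is a permutation of $\lambda$. Our rates use
$$\psi(x)=K+\sqrt{Kx},\qquad \bar\psi(x)=K\log K+\sqrt{Kx\log K},$$
$$U=T-\max_d\lambda_d,\qquad M=\max_d\min\{\lambda_d,T-\lambda_d\}.$$

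## 3 Lower Bound Analyses

Both lower bounds begin with a short opening in which every coordinate keeps a zero-loss arm. The opening puts a large group of arms ahead of the learner on all coordinates but one. The adversary then places a hard scalar problem on the remaining coordinate.

Unless stated otherwise, we form four *groups* of $q=\lfloor K/4\rfloor$ arms. Leftover arms copy one fixed grouped arm, and their pulls count as pulls of that arm.

In the *group game*, each step assigns a loss vector to each group, and the learner divides one unit of weight among the groups. A round of the bandit problem is such a step. So is a block of $m$ rounds with constant losses, after dividing all cumulative quantities by $m$.

Pairwise conflicts between coordinates force the learner to give up all but one of them.

**Lemma 1 (Election).** *Let $x\ge1$. In the group game, the adversary has a strategy of at most $2Dx$ steps, made of $D-1$ stages with constant losses, with the following outcome. There are a partition $[D]=Q\cup P$, a winner $w\in Q$ and a numbering of the groups such that:*

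- *$G_1,G_2$ have zero loss on $Q$, and $G_3,G_4$ have zero loss on $P$;*
- *$Z_e\ge x$ for every $e\ne w$.*

### 3.1 Adaptive adversaries

A learner that also gives up $w$ may still have zero Pareto regret, because different arms beat it on different coordinates. The next lemma shows that it cannot keep this position. Noise first makes the learner worse than a mixture of three arms. These arms then pursue it until one of them is ahead on every coordinate.

Put $p_0=1/12288$ and $\rho_q(n)=\min\{n,\sqrt{qn}\}/64$.

**Lemma 2 (Pursuit).** *Suppose that after $H$ rounds, $Z_e\ge x$ for every $e$, and $[D]$ is partitioned into possibly empty sets $S_1,S_2,S_3$ such that $G_j$ has zero loss on $S_j$. Let $H+x+1\le\rho_q(n)$. Using at most $3n+1$ further rounds, an adaptive adversary can keep every $L_e=0$ and force $R_T\ge x$ with probability at least $p_0$.*

A policy that does well on zero-loss instances must therefore protect the winner, even at a large cost on every other coordinate. The winner acts as a dictator, and its distribution does not depend on the profile.

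**Theorem 3 (Random dictatorship).** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge K$, and let $\mathcal A$ satisfy*
$$\mathcal R_{\mathcal A}(0)\le c_0\sqrt{KT}/D.\tag{2}$$
*Then there is a probability distribution $\pi$ on $[D]$ such that*
$$\mathcal R_{\mathcal A}(\lambda)\gtrsim\sum_{d=1}^D\pi_d\,\psi(\lambda_d)\qquad\text{for every }\lambda\in[0,T]^D.$$

Condition (2) plays the role of unanimity in voting. For fixed $K$ and $D$, a policy that violates it has regret $\Omega(\sqrt T)$ even when every coordinate has a zero-loss arm. The minimax consequence needs no such condition.

**Corollary 4.** *For $T\ge K$ and every $\lambda$, we have $\mathcal V^{\rm ad}(\lambda)\gtrsim\frac1D\sum_d\psi(\lambda_d)$.*

### 3.2 Oblivious adversaries

An oblivious adversary cannot pursue the learner. We instead build an opening with so few possible outcomes that the right one can be guessed. After the election, coordinates are set against the others one at a time. Either the learner protects one of them at a large cost, or it falls behind one group everywhere.

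An *$(N,p,q)$-opening* uses groups of $q\ge2$ identical arms. For each integer $m\ge1$, it draws before play a loss sequence of $Nm$ rounds and a coordinate $d$, such that:

- every coordinate has a zero-loss group;
- against every policy, with probability at least $p$, some group finally leads by at least $m$ on every $e\ne d$.

**Lemma 5 (Openings).** *There are openings whose losses change at most $2D$ times, with*

*(a) $q=\lfloor K/4\rfloor$ and $N,\,1/p\le\exp(O(D^2\log D))$;*

*(b) $q\ge K/(4D)$, $N\le3D^{1.6}$ and $p\ge1/(2D)$, provided $K\ge4D$.*

**Theorem 6 (Hardest coordinate).** *For every $T$ and $\lambda$,*
$$\mathcal V^{\rm ob}(\lambda)\ge c_D\min\{U,\psi(M)\},$$
*where $c_D=\exp(-O(D^2\log D))$. If $K\ge4D$, one can take $c_D\gtrsim D^{-4}$.*

Guan and Xu (2026b) close by asking about other coordinate-level quantities. The same construction shows that small variation and small path length do not help either.

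**Corollary 7.** *Let $T$ be large in terms of $K$ and $D$. Every policy has $\mathbb ER_T\gtrsim c_D\sqrt{KT}$ on some fixed sequence in which $D-1$ coordinates have a zero-loss arm, change at most $2D$ times, and vanish after round $\sqrt{KT}$.*

**Relation to existing lower bounds.** Xu and Klabjan (2023) repeat one scalar instance on all coordinates. Guan and Xu (2026b) follow a conflict between two coordinates with a hard scalar problem, and we keep this outline. Their profile bound covers $\lambda=(L_0,\frac{T+L_0}2,\dots,\frac{T+L_0}2)$ and needs only $K\ge4$. For that profile, $U$ and $M$ both have order $T-L_0$. Theorem 6 thus recovers their rate for fixed $D$ and traces it to the hard coordinates.

## 4 Algorithms and Upper Bound Analyses

### 4.1 When a coordinate is fixed before play

By (1), we need to control the positive part of scalar regret. Appendix A.5 does this for a truncated Tsallis-entropy algorithm with a parameter $\theta\ge1$.

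**Lemma 8.** *Suppose that the best arm's loss $L$ in a scalar problem is always at most $x$. Without knowing $x$, the algorithm achieves $\mathbb E[Z-L]_+\lesssim\psi(x)$ on fixed sequences with $\theta=1$. Against adaptive adversaries it achieves $\mathbb E[Z-L]_+\lesssim\bar\psi(x)$ with $\theta=\log K$.*

**Theorem 9.** *(a) For every distribution $\pi$, a random dictatorship satisfies $\mathcal R_{\mathcal A}(\lambda)\lesssim\sum_d\pi_d\bar\psi(\lambda_d)$ for all $\lambda$.*

*(b) A policy that knows $M$ and uses only coordinate 1 shows that $\mathcal V^{\rm ob}(\lambda)\lesssim\min\{U,\psi(M)\}$.*

### 4.2 When there are many coordinates

An oblivious adversary has to guess which coordinates the learner protects. With enough coordinates, the learner can make it guess many times.

Suppose at most $r$ coordinates have positive loss. Set
$$J=\lfloor\log_2T\rfloor+1,\qquad n_*=\lceil8K^2J\log(KT)\rceil,\qquad\Gamma=10K^3Jn_*.$$
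A pull *hits* a coordinate if the observed loss on that coordinate is positive.

**Algorithm 1 (Coordinate search).** Start with $V=[K]$ and $W=[D]$. While $|V|\ge2$, put $s=(r+1)\Gamma^{|V|-2}$ and run trials as follows.

1. Draw $f\in V$ and $j\in\{0,\dots,J-1\}$ uniformly.
2. In each round, play a uniform arm of $V$ with probability $2^{-j}$, and otherwise play $f$. Then check steps 3 and 4, counting only hits from this trial.
3. The trial *succeeds* if, for some $i\in V$, there are $s$ coordinates of $W$ that were each hit by $i$ and hit at most $8K$ times in total. Replace $W$ by these $s$ coordinates and delete $i$ from $V$.
4. Otherwise, the trial *fails* if at least $9K^3Js$ coordinates of $W$ were hit. Delete the hit coordinates from $W$.

After $n_*$ failures with the same $V$, give up and play arbitrarily. Once $|V|=1$, play the remaining arm.

**Theorem 10 (Bounded regret).** *Let $D\ge(r+1)\Gamma^{K-1}$, where $\Gamma=O(K^5\log^3(KT))$. On every fixed sequence with $L_d>0$ for at most $r$ coordinates, Algorithm 1 has $\mathbb ER_T\le8K^2+1$.*

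Corollary 4, Theorem 6 and Theorem 9 together give the minimax rates.

**Theorem 11 (Minimax rates).** *For $T\ge K$ and every profile $\lambda$,*
$$\frac1D\sum_d\psi(\lambda_d)\lesssim\mathcal V^{\rm ad}(\lambda)\lesssim\frac1D\sum_d\bar\psi(\lambda_d),$$
$$c_D\min\{U,\psi(M)\}\le\mathcal V^{\rm ob}(\lambda)\lesssim\min\{U,\psi(M)\}.$$

The table shows the case of one hard coordinate, $\lambda=(T/2,0,\dots,0)$, with $K$ fixed.

| Number of coordinates | Oblivious | Adaptive |
|---|---|---|
| $D$ fixed | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $D\le(\log T)^{1/3}$ | $T^{1/2-o(1)}$ | $\Theta(\sqrt T/D)$ |
| $D=2\Gamma^{K-1}=\operatorname{polylog}T$ | $O(1)$ | $\Theta(\sqrt T/D)$ |

The last row shows that Corollary 4 is false for oblivious adversaries. It also shows that for fixed $K$, the constant $c_D$ must decay faster than any power of $D$.

## 5 Conclusions and Future Work

Against an adaptive adversary, trying to identify an easy coordinate gains essentially nothing over drawing one before play. Against an oblivious adversary the same holds for the minimax rate with any fixed number of coordinates, but it fails when that number is large.

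Three gaps remain. The adaptive bounds differ by $\sqrt{\log K}$ in the leading term and by $\log K$ in the additive term. The exact dependence of $\mathcal V^{\rm ob}$ on $D$ is open, and Algorithm 1 needs too many coordinates to be practical. Our constructions also require eight arms.

## References

- Allenberg, Auer, Györfi and Ottucsák (2006). Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. *ALT*.
- Audibert and Bubeck (2010). Regret bounds and minimax policies under partial monitoring. *JMLR*.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Barberà (1980). Pivotal voters: a new proof of Arrow's theorem. *Economics Letters*.
- Drugan and Nowé (2013). Designing multi-objective multi-armed bandits algorithms: a study. *IJCNN*.
- Gerchinovitz and Lattimore (2016). Refined lower bounds for adversarial bandits. *NeurIPS*.
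- Gibbard (1977). Manipulation of schemes that mix voting with chance. *Econometrica*.
- Guan and Xu (2026a). Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096.
- Guan and Xu (2026b). The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092.
- Lykouris, Sridharan and Tardos (2018). Small-loss bounds for online learning with partial information. *COLT*.
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Pshenichnyi (1976). Simple pursuit by several objects. *Cybernetics*.
- Xu and Klabjan (2023). Pareto regret analyses in multi-objective multi-armed bandit. *ICML*.
- Zhang (2026). Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457.
- Zimmert and Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*.

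## A Technical Appendices

### A.1 Related work

Gibbard's theorem concerns strategic voters. We borrow its terminology but do not use it, and our coordinates have no incentives. The proof of Lemma 5(a) is in the spirit of Barberà's (1980) pivotal voter argument. Lemma 2 uses a discrete analogue of Pshenichnyi's (1976) principle that equally fast pursuers catch an evader inside their convex hull.

The scalar rate $\sqrt{KL}$ is necessary by Gerchinovitz and Lattimore (2016). Zhang (2026) attains it for pseudo-regret using Tsallis entropy, truncated sampling and implicit exploration. We prove Lemma 8 because (1) requires the positive part of realized regret. Its ingredients come from Allenberg et al. (2006), Neu (2015) and Lykouris et al. (2018). The use of one supermartingale across epochs follows Guan and Xu (2026b).

### A.2 Preliminaries

We use two results from the appendix of Guan and Xu (2026b). They build on Auer et al. (2002) and on Audibert and Bubeck (2010), respectively.

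**Fact A** (their positive-shortfall lemma, written for losses). *For $q\ge2$ and $n\ge0$ there is a random array $Y\in\{0,1\}^{q\times n}$ such that the choices $k_t$ of any bandit learner, started in a state independent of $Y$, satisfy*
$$\mathbb P\Big(\sum_tY_{k_t,t}-\min_k\sum_tY_{k,t}\ge\rho_q(n)\Big)\ge p_0.$$

**Fact B** (their high-probability bound). *Reward-doubling Poly-INF needs no horizon. On a fixed scalar sequence of at least two rounds with best total reward $G$, its regret is at most $(48+\sqrt2\log(1/\delta))(\sqrt{KG}+9K)$ with probability at least $1-\delta$, for every $\delta\in(0,1)$.*

To put *$n$ rounds of noise on $d$* means to give arm $k$ of every group the loss $Y_{k,t}$ on coordinate $d$, using a fresh array $Y$. By Fact A, with conditional probability at least $p_0$, every group contains an arm whose lead on $d$ grows by at least $\rho_q(n)$.

Losses common to all arms change no lead. Unspecified losses are zero.

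**Lemma 12.** *We have $\mathcal V^{\rm ob}(\lambda)\ge\min\{U,K\}/5$. In particular, $\mathcal R_{\mathcal A}(0)\ge K/5$ for every policy when $T\ge K$.*

*Proof.* Assume $U>0$, and let $u=\min\{\lceil U\rceil,\lfloor K/2\rfloor\}$. Draw an arm $I$ uniformly. During the first $u$ rounds, all other arms have loss one on every coordinate, and $I$ has total loss $u-\min\{u,T-\lambda_d\}$ on $d$. Afterwards, add common losses with total $\min\{\lambda_d,T-u\}$ on $d$. Then $L_d=\lambda_d$.

With probability at least $1-u/K\ge1/2$, the learner misses $I$ in the first $u$ rounds. In that case $R_T\ge\min\{U,\lfloor K/2\rfloor\}$. ∎

### A.3 Lower bounds for adaptive adversaries

**Proof of Lemma 1.** Divide the four groups into two parties of two groups each. Assign coordinate 1 to either party and call it the incumbent.

For $d=2,\dots,D$, assign $d$ to the party opposite the incumbent's, and hold a match between these two coordinates. On each of the two, its own party has loss zero and the other party has loss one. End the match, possibly after no steps, once the learner's cumulative loss on one of the two is at least $x$. Eliminate one such coordinate. The other becomes the incumbent.

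Every step increases $\sum_eZ_e$ by exactly one, and no $Z_e$ exceeds $x+1$. Hence there are at most $D(x+1)\le2Dx$ steps. Let $w$ be the last incumbent, let $G_1,G_2$ be its party, and let $Q$ consist of the coordinates assigned to that party. ∎

**Proof of Lemma 2.** From now on $G_4$ copies $G_3$ arm by arm, and its pulls count as pulls of $G_3$. Put $v_j=\mathbf 1_{[D]\setminus S_j}$.

*Noise.* For $n$ rounds, give arm $k$ of $G_j$ the loss $Y_{k,t}v_j$. Let $s_j$ be the sum of $Y_{k_t,t}$ over the rounds in which the learner plays $G_j$, and let $s=s_1+s_2+s_3\le n$. Let $k^*$ attain $y=\min_k\sum_tY_{k,t}$. By Fact A, $s-y\ge\rho_q(n)\ge H+x+1$ with probability at least $p_0$. We work on this event.

Call arm $k^*$ of $G_j$ *pursuer $j$*. In these rounds the learner lost $s-s_i$ on each coordinate of $S_i$. Pursuer $j$ lost nothing on $S_j$ and $y$ elsewhere. Its leads are therefore at least
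$$x+s-s_j\ \text{ on }S_j,\qquad -H+s-s_i-y\ge x+1-s_i\ \text{ on }S_i\quad(i\ne j).\tag{3}$$

*Pursuit.* In each further round, every arm gets a colour $i\in\{1,2,3\}$ and the loss $v_i$. The learner's colour is that of the arm it plays. An arm's lead on $S_i$ changes by its number of rounds of colour $i$, minus the learner's number of such rounds.

Arms of $G_j$ other than the pursuer always have colour $j$. Since $q\ge2$, every $L_e$ stays zero.

Pursuer $j$ starts with a debt of $s_i$ units of colour $i$ for each $i\ne j$. In the first round it has colour $j$. Afterwards it copies the learner's previous colour, unless that colour was $j$. In that case it takes a colour that it still owes and repays one unit.

Stop after the first round at whose end some pursuer $j$ has no debt. The debts total $2s\le2n$, and each round after the first repays one unit. So this takes at most $2n+1$ rounds.

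Before the last round, the learner had colour $j$ exactly $s-s_j$ times. The lead of pursuer $j$ on $S_j$ thus changed by at least $1-(s-s_j)-1$. For $i\ne j$, it copied all of the learner's rounds of colour $i$ except possibly the final round, and it repaid $s_i$ units. Its lead on $S_i$ thus changed by at least $s_i-1$. By (3), it now leads by at least $x$ on every coordinate. ∎

**Proof of Theorem 3.** Take $c_0=2^{-14}p_0$, and put
$$b=\mathcal R_{\mathcal A}(0),\quad x=2b/p_0,\quad n=\lfloor T/4\rfloor,\quad X=\rho_q(n),\quad h=\lceil X/2\rceil.$$
Since $n\ge q\ge K/8$ and $n\ge T/8$, we have $X\ge\sqrt{KT}/512$. Lemma 12 gives $x\ge1$, and (2) gives $2Dx\le X/8$. Hence $X\ge32x\ge32$.

*The opening.* Run the election with threshold $x$. Then, for $h$ rounds, give $G_1$ the loss $\mathbf 1_{[D]\setminus\{w\}}$ and every other group the loss $(2x/h)\mathbf 1_{\{w\}}$. The groups $G_1,G_2,G_3$ still have zero loss on $\{w\}$, $Q\setminus\{w\}$ and $P$, respectively. The total length $H$ is at most $5X/8+1$, so
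$$H+x+1\le X,\qquad H+3n+1\le X+3n\le T.$$

*The learner protects $w$.* Let $E$ be the event that it plays $G_1$ in at least half of these $h$ rounds. Outside $E$ we have $Z_w\ge x$, so Lemma 2 applies. The adversary that runs the pursuit outside $E$ keeps every $L_e=0$. Therefore
$$b\ge\mathbb P(E^c)\,p_0x=2b\,\mathbb P(E^c),$$
and $\mathbb P(E)\ge1/2$. Define $\pi_d=\mathbb P(w=d\mid E)$. Nothing so far depends on $\lambda$.

*The hard coordinate.* On $E$, group $G_2$ leads by at least $h/2-X/8\ge X/8$ on every $e\ne w$. Its lead on $w$ is at least $-2x$.

Given $\lambda$, let $n_d=\min\{\lfloor\lambda_d\rfloor,n\}$, and follow the opening with $n_w$ rounds of noise on $w$. Group $G_1$ ensures $L_w\le\lambda_w$, and all other $L_e$ are zero. On $E$, with conditional probability at least $p_0$,
$$R_T\ge\min\{X/8,\ \rho_q(n_w)-2x\}\ge\rho_q(n_w)/8-2x.$$
Since $R_T\ge0$ always,
$$\mathcal R_{\mathcal A}(\lambda)\ge\frac{p_0}2\sum_d\pi_d\big[\rho_q(n_d)/8-2x\big]_+\ge\frac{p_0}{16}\sum_d\pi_d\rho_q(n_d)-2b.$$
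Also $\mathcal R_{\mathcal A}(\lambda)\ge b\ge K/5$. Together these give $\mathcal R_{\mathcal A}(\lambda)\gtrsim K+\sum_d\pi_d\rho_q(n_d)$.

Finally, $\psi(\lambda_d)\le2K+512\rho_q(n_d)$. This is immediate if $\lambda_d\le K$. Otherwise it follows from $n_d\ge\max\{q,\lambda_d/8\}$. ∎

**Proof of Corollary 4.** Fix $\mathcal A$, and let
$$\mu=\frac1D\sum_d\psi(\lambda_d),\qquad D'=\lceil4\psi(T)/\mu\rceil\le10\sqrt{KT}/\mu.$$
If $\mathcal R_{\mathcal A}(0)>c_0\mu/10$, we are done by monotonicity. So assume otherwise, which gives $\mathcal R_{\mathcal A}(0)\le c_0\sqrt{KT}/D'$. If $D\le D'$, apply Theorem 3 and average over the permutations of $\lambda$.

If $D>D'$, partition $[D]$ into $D'$ nonempty blocks of size at most $s=\lceil D/D'\rceil$. Copying each coordinate of a $D'$-dimensional problem onto one block preserves Pareto regret. This turns $\mathcal A$ into a policy $\mathcal A'$ for $D'$ coordinates that satisfies (2).

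Sort $\lambda_1\ge\dots\ge\lambda_D$, set $\lambda_i=0$ for $i>D$, and let $\lambda'_j=\lambda_{js}$. After any permutation of $\lambda'$ is copied onto the blocks, the $i$th largest entry is at most $\lambda'_{\lceil i/s\rceil}\le\lambda_i$. Hence
$$\max_\sigma\mathcal R_{\mathcal A}(\lambda_\sigma)\ge\max_\sigma\mathcal R_{\mathcal A'}(\lambda'_\sigma)\gtrsim\frac1{D'}\sum_{j=1}^{D'}\psi(\lambda_{js})\ge\frac{D\mu-s\psi(T)}{sD'}\ge\frac\mu4 .$$
The last step uses $sD'\le2D$ and $\psi(T)/D'\le\mu/4$. ∎

### A.4 Lower bounds for oblivious adversaries

**Proof of Lemma 5(a).** We first give an adaptive strategy in the group game. Its *goal* is that some group leads by at least 1 on all but at most one coordinate.

Run the election with $x=2$, which takes at most $4D$ steps. Put $a=4D+2$ and $\varepsilon=1/((D+1)(a+1))$. For each $d\in Q$ in increasing order, run a stage with these losses:

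| $G_1$ | $G_2$ and $G_3$ | $G_4$ |
|---|---|---|
| $\mathbf 1_P$ | $\varepsilon\mathbf 1_{Q\setminus\{d\}}$ | $\mathbf 1_{\{d\}}$ |

End the stage once $G_4$ has received weight at least $a$ in it. Stop altogether once the goal is reached. Throughout, $G_1$ has zero loss on $Q$, and $G_3,G_4$ have zero loss on $P$. In particular, $G_3$ and $G_4$ lead by at least 2 on $P$.

Consider any time up to and including the first step at which $G_1$ has received total weight at least $a$ since the election. The weight on $G_1\cup G_4$ since the election is then at most $(D+1)(a+1)=1/\varepsilon$. Only this weight lowers the leads of $G_2$ and $G_3$, and it does so at rate at most $\varepsilon$. So their total decrease on each coordinate is at most 1. We draw three conclusions.

1. If the weight on $G_1$ reaches $a$, then $G_2$ leads by at least $a-4D=2$ on $P$ and by at least $2-1=1$ on $Q\setminus\{w\}$. The goal is reached. The preceding bounds therefore hold for as long as the strategy runs.
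2. If all stages end, then $G_3$ leads by at least $-4D+a-1=1$ on every $d\in Q$. The goal is reached.
3. Suppose stage $d$ starts after $t$ steps and runs for $(t+2)/\varepsilon$ steps. Then $G_2\cup G_3$ receives weight at least $(t+1)/\varepsilon$ in it. On $Q\setminus\{d\}$, the learner has lost at least $t+1$ and $G_4$ has lost at most $t$. The goal is reached.

Each stage thus multiplies $t+2$ by at most $1+1/\varepsilon$. The goal is reached within $N=(4D+2)(1+1/\varepsilon)^D=\exp(O(D\log D))$ steps.

Play each step as a block of $m$ rounds, and append zero losses up to length $Nm$. An *outcome* is the resulting loss sequence together with the exceptional coordinate, chosen arbitrarily if there is none. It is determined by that coordinate, the match winners and at most $2D$ stage lengths. So there are at most
$$F=D\,2^D(N+1)^{2D}=\exp(O(D^2\log D))$$
possible outcomes.

The oblivious opening draws one of them uniformly. Fix the learner's random seed. The adaptive strategy then produces one particular outcome. With probability at least $1/F$ we draw that outcome, in which case the learner makes the same choices and the goal is reached. ∎

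**Proof of Lemma 5(b).** Let $k=\lceil\log_2D\rceil$. Label the coordinates by distinct strings in $\{0,1\}^k$. Form one group of $q=\lfloor K/2^k\rfloor\ge\max\{2,K/(4D)\}$ arms for every string. Draw $\omega\in\{0,1\}^k$ uniformly.

Stage $j\in[k]$ has $2\cdot3^{j-1}m$ rounds. In this stage, group $g$ has loss one on coordinate $e$ if $e$ agrees with $\omega$ in the first $j-1$ bits and $g_j\ne e_j$. Otherwise its loss is zero. Group $e$ thus has zero loss on coordinate $e$, and $N=3^k-1\le3D^{1.6}$.

The losses through stage $j$ do not depend on $\omega_j$. So, given $\omega_1,\dots,\omega_{j-1}$ and the play through stage $j$, with probability at least $1/2$ the learner spent at least half of that stage on groups with $g_j=\omega_j$. This happens in all stages with probability at least $2^{-k}\ge1/(2D)$.

On that event, let $e$ first differ from $\omega$ in bit $j$. The learner loses at least $3^{j-1}m$ on $e$. The group complementary to $\omega$ loses exactly $(3^{j-1}-1)m$ on $e$. This group therefore leads by at least $m$ on every $e\ne\omega$. Take $d=\omega$ if $\omega$ labels a coordinate, and any $d$ otherwise. ∎

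**Proof of Theorem 6.** If $U\le K$ or $M\le4K$, then $\min\{U,\psi(M)\}\le3\min\{U,K\}$, and Lemma 12 suffices. Otherwise take an $(N,p,q)$-opening and set
$$n=\lfloor M/2\rfloor,\qquad\rho=\rho_q(n)\gtrsim\sqrt{q/K}\,\psi(M),\qquad m=\Big\lfloor\frac{\min\{U,\rho\}}{2N}\Big\rfloor.$$

Suppose $m\ge1$. Run the opening and then $n$ rounds of noise on its coordinate $d$. With probability at least $pp_0$, one arm leads by at least $m$ on every $e\ne d$ and by at least $\rho-Nm\ge m$ on $d$.

We now add common losses to obtain the required profile. Assign to $d$ an entry $\lambda^*$ of $\lambda$ that attains $M$, and assign the remaining entries to the other coordinates.

- Each $e\ne d$ has zero loss after the opening, and $T-Nm\ge T-U=\max_i\lambda_i$ rounds remain. Spread its entry evenly over those rounds. This reveals nothing about the noise.
- Coordinate $d$ has loss at most $n\le\lambda^*$ after the noise, and at least $T-U/2-M/2\ge\lambda^*$ rounds remain. Add the missing amount there.

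Averaging over this distribution of fixed sequences gives $\mathcal V^{\rm ob}(\lambda)\ge pp_0m$. If $m=0$, Lemma 12 gives $\mathcal V^{\rm ob}(\lambda)\ge1$. In both cases,
$$\mathcal V^{\rm ob}(\lambda)\ge\frac{pp_0\min\{U,\rho\}}{4N}\gtrsim\frac{p\sqrt{q/K}}N\min\{U,\psi(M)\}.$$
Lemma 5 gives the two stated values of $c_D$. ∎

**Proof of Corollary 7.** Use the preceding construction with $\lambda=(T/2,0,\dots,0)$. For large $T$ we have $m\ge1$. The coordinates other than $d$ receive no loss after the opening, which lasts $Nm\le\rho\le\sqrt{KT}$ rounds. ∎

### A.5 Upper bounds for a fixed coordinate

**The scalar algorithm.** Run epochs with scales $B=4\theta K,\,8\theta K,\,16\theta K,\dots$. An epoch ends when the learner's loss in it reaches $B$. At its start, set $\hat L=0$, $\eta=B^{-1/2}$ and $\gamma=\sqrt{\theta/(KB)}$. In each round:

1. Let $p$ minimize $\langle p,\hat L\rangle-\frac2\eta\sum_i\sqrt{p_i}$ over the simplex.
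2. Draw an arm $a$ from the distribution $\tilde p_i\propto[p_i-\gamma]_+$.
3. Add $\hat\ell_i=\ell_i\mathbf 1\{a=i\}/(\tilde p_i+\gamma)$ to each $\hat L_i$.

We have $K\gamma\le1/2$ and $\gamma\ge1/B$. The optimality conditions give $p_i=(\eta(\hat L_i-\nu))^{-2}$ for some $\nu<\min_j\hat L_j$.

We use the standard pathwise inequality for this update with nonnegative estimates (Zimmert and Seldin, 2021; stated in this form by Zhang, 2026). For every arm $k$,
$$\sum_t\langle p_t,\hat\ell_t\rangle-\hat L_k\le\frac{2\sqrt K}\eta+\eta\sum_{t,i}p_{t,i}^{3/2}\hat\ell_{t,i}^{\,2}.\tag{4}$$

**Proof of Lemma 8.** *One epoch.* Consider any initial part of an epoch. Let $A\le B+1$ be the learner's loss in it, and let $S=\sum_t\langle p_t,\hat\ell_t\rangle$. The normalizer of $\tilde p$ lies in $[1-K\gamma,1]$. The played arm therefore satisfies $p_a\le\tilde p_a+\gamma\le p_a/(1-K\gamma)$. Hence $p_i\hat\ell_i\le1$ and $(1-K\gamma)A\le S\le A$.

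We claim that $S-\hat L_k\le5\sqrt{KB}$ for every $k$. This is clear if $\min_j\hat L_j\ge S$, so assume $\min_j\hat L_j\le B+1$. An arm is updated only when $p_i>\gamma$. Considering its last update gives
$$\hat L_i\le(B+1)+\frac1{\eta\sqrt\gamma}+\frac1\gamma\le4B.$$
By Cauchy–Schwarz, the last term of (4) is at most
$$\eta\sum_{t,i}\sqrt{p_{t,i}}\,\hat\ell_{t,i}\le\eta\Big(S\sum_i\hat L_i\Big)^{1/2}\le\sqrt{8KB}.$$
This proves the claim. Since $A-S\le2K\gamma B$, we obtain
$$A-\hat L_k\le7\sqrt{\theta KB}.\tag{5}$$

*All epochs.* Put $s=\sqrt{\theta K(x+4\theta K)}$ and $u=zs$, where $z\ge4608$. Let $\tau$ be the first round at which the learner's total loss reaches $x+u$, or $T$ if there is none. Every scale used through round $\tau$ is at most $\bar B=x+u+4\theta K$. Moreover, $\theta K\bar B\le2zs^2$.

Let $\xi_k=\sum_{t\le\tau}(\hat\ell_{t,k}-\ell_{t,k})$. If $Z-L\ge u$, then the regret at time $\tau$ against a final best arm $k$ is at least $u$. Summing (5) over the geometrically growing scales gives
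$$\xi_k\ge u-24\sqrt{\theta K\bar B}\ge u/2.$$

Set $\beta=\sqrt{\theta/(K\bar B)}$, so that $\beta\le\gamma$ through round $\tau$. When arm $k$ is played,
$$\beta\hat\ell_k\le\frac{\beta\ell_k}{\tilde p_k+\beta\ell_k}\le\log\Big(1+\frac{\beta\ell_k}{\tilde p_k}\Big).$$
The conditional mean of $e^{\beta\hat\ell_k}$ is thus at most $1+\beta\ell_k\le e^{\beta\ell_k}$. Hence $\mathbb Ee^{\beta\xi_k}\le1$ for each fixed $k$, and
$$\mathbb P(\xi_k\ge u/2)\le e^{-\theta\sqrt{z/8}}.$$

On a fixed sequence the best arm is deterministic, so $\theta=1$ gives $\mathbb P(Z-L\ge zs)\le e^{-\sqrt{z/8}}$. Against an adaptive adversary, $\theta=\log K$ and a union bound give $K^{1-\sqrt{z/8}}$. Integrating either tail yields $\mathbb E[Z-L]_+\lesssim s$. ∎

**Proof of Theorem 9.** For (a), draw $d\sim\pi$ and run the scalar algorithm on $d$ with $\theta=\log K$. Then apply (1) and Lemma 8.

For (b), inequality (1) gives $R_T\le U$ for every policy. It remains to bound the positive regret on coordinate 1 by $O(\psi(M))$.

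Let $n_j=2^j\lceil4(M+K)\rceil$ for $j\ge0$. Run reward-doubling Poly-INF until the first time $n_j$ at which the collected reward is at least $M$. Then switch to the scalar algorithm with $\theta=1$. By the definition of $M$, either $T-L_1\le M$ or $L_1\le M$.

If $T-L_1\le M$, a switch makes the final regret nonpositive. Without a switch, the regret equals that of Poly-INF. Fact B then gives $O(\psi(M))$.

If $L_1\le M$, the rounds after the switch contribute $O(\psi(M))$ by Lemma 8. Let $\tau$ be the switching time, or $T$ if there is no switch. On the event $\tau=\min\{n_0,T\}$, the first phase contributes $O(\psi(M))$ by Fact B.

The event $\tau>n_j$ implies regret at least $n_j-2M\ge n_j/2$ at time $n_j$. By Fact B, this has probability $O((K/n_j)^2)$. On $n_j<\tau\le n_{j+1}$, the first phase has regret at most $2n_j$. These events together contribute $O(\sum_jK^2/n_j)=O(K)$. ∎

### A.6 Proof of Theorem 10

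Write $s'=9K^3Js$, and call the period with a given set $V$ a *level*. Every deleted arm has hit every coordinate in $W$. Hence a zero-loss arm of a coordinate in $W$ always belongs to $V$.

*The regret is small unless the algorithm gives up.* Before the last round of a failed trial, fewer than $s'$ coordinates of $W$ were hit. The last round hit fewer than $s$ new ones, since otherwise the trial would have succeeded. A failure therefore deletes at most $10K^3Js$ coordinates. Each level starts with $|W|\ge\Gamma s$, so each of its at most $n_*$ trials starts with $|W|>s'$.

At the start of a trial, every coordinate of $W$ has been hit at most $8K$ times per completed level. If the horizon ends during a trial, some coordinate of $W$ has not been hit in that trial. If $V$ becomes a single arm, then $|W|=r+1$, so that arm has zero loss on some coordinate of $W$. Thus, unless the algorithm gives up, some $Z_d$ is at most $8K^2$. By (1), so is $R_T$.

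*A trial avoids failure with probability at least $1/(8K^2J)$.* Condition on the history before the trial. Let $\tau$ be the first round by which at least $s'$ coordinates of $W$ have had a positive loss on some arm of $V$ since the trial began. The sequence is fixed, so $\tau$ does not depend on the trial's random choices.

If there is no such round, the trial cannot fail. Otherwise it cannot fail before $\tau$. Draw its pulls through round $\tau$, even if it succeeds earlier. It suffices to bound from below the probability that the success condition holds at $\tau$.

At least $s'-r\ge8K^3Js$ of these coordinates have a zero-loss arm. Label each by a triple $(f,i,j)$, where:

- $f\in V$ is a zero-loss arm of the coordinate;
- $i\in V$ is an arm with the most rounds of positive loss on it in this window;
- that number of rounds lies in $[2^j,2^{j+1})$.

There are at most $K^2J$ labels, so some label is shared by at least $8Ks$ coordinates. The trial draws its $(f,j)$ with probability at least $1/(KJ)$.

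Suppose it does. In each round, every arm of $V$ other than $f$ is played with probability $2^{-j}/|V|$. A coordinate with this label is then hit by $i$ with probability at least $1-e^{-1/|V|}\ge1/(2K)$. Its expected number of hits is at most 2, so it is hit more than $8K$ times with probability at most $1/(4K)$.

Each of these coordinates therefore meets the requirement of step 3 with probability at least $1/(4K)$. The fraction that meet it lies in $[0,1]$, so it is at least $1/(8K)$ with probability at least $1/(8K)$. In that case at least $s$ coordinates qualify, which proves the claim.

*Conclusion.* A level has $n_*$ failures with probability at most $\exp(-n_*/(8K^2J))\le1/(KT)$. There are fewer than $K$ levels with trials, so the algorithm gives up with probability at most $1/T$. Since $R_T\le T$ always, $\mathbb ER_T\le8K^2+1$. ∎
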